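\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Dov}{D_{\mathrm{ovf}}}
\setlist[enumerate]{leftmargin=*,topsep=2pt,itemsep=2pt}

\title{The Overflow Depth of Unnormalized Transformers:\\ Rounding Makes the Critical Law Typical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth-exponent certificate of Gu, Tyrrell, Sahai and Katsoulakis keeps the gradients of an unnormalized Transformer below the floating-point limit $M$ up to depth of order $\sqrt{\log M}$. It is a worst-case bound in exact arithmetic, and it leaves open when a typical network overflows. We determine that depth for causal Transformers with Gaussian weights and many heads, under round-to-nearest with $p$ significand bits. The true gradient is at most exponential in the depth $D$. For $D\gg p\gg1$, however, backpropagation returns a gradient of size $\exp((\lambda+o(1))D^2)$, where $\lambda$ is the explicit forward growth rate. The overflow depth has order $\min\{\log M,\,p+\sqrt{\log M}\}$, and for $1\ll p\ll\sqrt{\log M}$ it is asymptotic to $\sqrt{\log M/\lambda}$. Thus the critical law holds for typical networks, and rounding is its cause. Tokens collapse until they differ only in their last bits but do not merge, so stored attention logits tie exactly in a positive fraction of the heads. The resulting blow-up persists even with an exact backward pass. Centering the keys, which leaves the network function unchanged, restores depth of order $\log M$ with logarithmically many bits.
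\end{abstract}

\section{Introduction}

A deep network can be trained only if both of its passes fit in the number format. For residual recursions $X_{k+1}=X_k+\Delta t\,v(X_k;\theta_k)$, Gu, Tyrrell, Sahai and Katsoulakis \cite{gu} bound the admissible depth through two exponents: on states of size $R$, the block grows at most like $cR^q$ and its Jacobian at most like $R^\sigma$. A Transformer without normalization has $(q,\sigma)=(1,2)$. Its states can grow exponentially, so the Jacobian bounds of $D$ layers multiply to $e^{O(D^2)}$. The certified depth for a floating-point limit $M$ is then
\begin{equation}
\sqrt{\frac{2\log M}{\sigma\log(1+c\Delta t)}}.
\label{eq:cert}
\end{equation}
This square-root law is the critical regime of their theory.

There is reason to doubt that \eqref{eq:cert} describes a typical network. As \cite{gu} observes, attention has a Jacobian of order $R^2$ only near a tie between the largest logits of a row, and large random logits should almost never tie. The certificate also gives the same order of depth with query-key normalization, although that change prevents divergence in the GPT-2 experiments of \cite{gu}. Finally, it accounts for the range of the number format and ignores its precision.

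We analyze the rounded computation itself. Let $\Gamma_0$ be the size of the input gradient returned by backpropagation through $D$ randomly initialized layers with $H$ heads and $p$ significand bits. For $\log D\ll H\le e^{\sqrt D}$ we prove that, with high probability,
\begin{equation}
\log\Gamma_0\le CD\quad\text{in exact arithmetic},\qquad
\log\Gamma_0=(\lambda+o(1))D^2\quad\text{if }D\gg p\gg1 .
\label{eq:headline}
\end{equation}
Here $\lambda$ is the growth rate of the forward state per layer. Tab.~\ref{tab:main} lists the resulting overflow depths. The value $\sqrt{\log M/\lambda}$ is \eqref{eq:cert} with $\sigma=2$ and with the worst-case growth rate replaced by the actual one.

\begin{table}[ht]
\centering
\caption{Overflow depth of a random Transformer as $M\to\infty$, under the width condition \eqref{eq:regime}. For each architecture listed, the depth certified in \cite{gu} has order $\sqrt{\log M}$.}
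\label{tab:main}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Attention & Precision & Overflow depth & Statement\\
\midrule
unnormalized & exact & $\asymp\log M$ & Corollary~\ref{cor:depth}\\
unnormalized & $p\ge C$ & $\asymp\min\{\log M,\ p+\sqrt{\log M}\}$ & Corollary~\ref{cor:depth}\\
unnormalized & $1\ll p\ll\sqrt{\log M}$ & $\sim\sqrt{\log M/\lambda}$ & Corollary~\ref{cor:depth}\\
\midrule
centered keys & $p\ge C\log(H\log M)$ & $\asymp\log M$ & Theorem~\ref{thm:center}\\
QK-input norm & $p\ge C$ & $\gtrsim\log M/\log\log H$ & Theorem~\ref{thm:qk}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Rounding produces the worst case.}
Causal attention contracts the relative distances between tokens. In floating point the contraction stops at the unit roundoff $u=2^{-p}$, and from then on the tokens stay a few units in the last place apart. Their logits differ by about $uR^2$. This gap would saturate an exact softmax, but it is comparable to the spacing of the floats in which the logits are stored. A positive fraction of the heads therefore record an exact tie between two different tokens. These heads multiply the gradient by at least a constant times $u^2R^2$, and they do so in every deep layer.

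There are two contributions.
\begin{enumerate}
\item \textbf{Matching bounds for the computed gradient.} We prove \eqref{eq:headline} and determine the overflow depth in terms of both range and precision (Sec.~\ref{sec:main}). Rounding is deterministic, and no statistical model of its errors is assumed. The result covers both unfused and fused attention kernels.
\item \textbf{Repairs that change the depth law.} Keeping the computed gradient exponential in $D$ takes $\Theta(D)$ bits. Centering the keys reduces this to $O(\log(HD))$ bits. Query-key input normalization removes the quadratic exponent at constant precision (Sec.~\ref{sec:repair}).
\end{enumerate}

\section{Related work}

\paragraph{Sensitivity and collapse in exact arithmetic.}
Self-attention is not globally Lipschitz \cite{kim}, and its local Lipschitz constant grows quadratically with the radius \cite{castin}. These are the one-layer estimates behind the certificate of \cite{gu}. Token collapse is studied in \cite{dong,noci} and, under a causal mask, in \cite{karagodin}. In \cite{noci} it makes query and key gradients vanish. We show that collapse to the rounding level makes them explode.

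\paragraph{Rounding-error analysis.}
Budzinskiy et al.\ \cite{budz} give worst-case upper bounds on the rounding error of Transformer inference. Karner, Kazeev and Petersen \cite{karner} show that numerical errors in backpropagation limit the ReLU networks that training can find. Our main estimate is a high-probability lower bound for a specified rounded algorithm, with a sharp dependence on depth.

\paragraph{Failures of low-precision attention.}
The closest work concerns FlashAttention \cite{dao}. Qiu and Yao \cite{qiu} trace a BF16 training failure to a biased error in the row correction $\delta$ of the softmax backward pass, which enters the query gradient multiplied by the keys. They connect the bias with repeated row maxima. Chen et al.\ \cite{chen} show that a late gradient blow-up in a trained model consists almost entirely of numerical error, derive its amplification by large keys, and repair the backward kernel. See also \cite{xie}. These works combine experiments with the analysis of one attention call. For fused kernels, our one-layer mechanism is the error in $\delta$ described in \cite{qiu}, and what we add is its growth law through depth. For unfused kernels the mechanism is different, since it survives an exact backward pass.

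\paragraph{Borrowed techniques.}
We separate the two passes by Gaussian conditioning, as in \cite{bolthausen,bayati}. Using a smooth random variable to randomize a quantizer is the classical idea of dithering \cite{gray}. Our proof that tokens do not merge has an analogue in \cite{dexter}, where one stochastic rounding keeps a tall matrix at full rank. Subtracting a common vector from the keys is used for quantized inference in SageAttention \cite{sage}. Query-key normalization is due to \cite{henry}, and we use its variant from \cite{gu}. Our contribution to these two repairs is the depth guarantee.

\section{Forward and backward growth in floating point}
\label{sec:main}

\subsection{The network and its arithmetic}

Let $\fl$ be entrywise rounding to the nearest binary float with $p$ significand bits, with ties to even, and put $u=2^{-p}$ \cite{higham}. The exponent range is unbounded, and overflow will mean that a stored number exceeds $M$ in modulus. Exact arithmetic is the case $p=\infty$, $u=0$. Each tensor operation below is evaluated exactly and rounded once. The weights are real numbers.

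Fix a number of tokens $n\ge2$, a head dimension $m\ge3$ and a step $\Delta t>0$. There are $H\ge16$ heads, and the width is $d=mH$. For $x\in\R^d$, write $|x|=\|x\|/\sqrt d$ for its root mean square and $x^h\in\R^m$ for its block in head $h$. Each layer has its own $d\times d$ matrices $W_Q,W_K,W_V,W_O,W_1,W_2$, and all entries are independent $N(0,1/d)$. A layer maps tokens $(x_i)$ to $(x_i')$ as follows, with $j\le i$ throughout:
\begin{equation}
\begin{gathered}
Q_i=\fl(W_Qx_i),\qquad K_i=\fl(W_Kx_i),\qquad V_i=\fl(W_Vx_i),\\
S^h_{ij}=\fl\bigl(\langle Q_i^h,K_j^h\rangle/\sqrt m\bigr),\qquad
A^h_{i\cdot}=\fl\bigl(\operatorname{softmax}S^h_{i\cdot}\bigr),\qquad
O_i^h=\fl\Bigl(\sum_jA^h_{ij}V_j^h\Bigr),\\
y_i=\fl(x_i+\Delta t\,W_OO_i),\qquad Z_i=\fl(W_1y_i),\qquad x_i'=\fl(y_i+\Delta t\,W_2Z_i^+).
\end{gathered}
\label{eq:forward}
\end{equation}
This is a causal Transformer layer \cite{vaswani} with a ReLU MLP and no normalization. Writing bars for costates, the backward pass is
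\begin{equation}
\begin{gathered}
\bar Z_i=\mathbf 1_{Z_i>0}\odot\fl(\Delta t\,W_2^\top\bar x_i'),\qquad
\bar y_i=\fl(\bar x_i'+W_1^\top\bar Z_i),\qquad
\bar O_i=\fl(\Delta t\,W_O^\top\bar y_i),\\
\bar A^h_{ij}=\fl\langle\bar O_i^h,V_j^h\rangle,\qquad
\delta_i^h=\fl\Bigl(\sum_jA^h_{ij}\bar A^h_{ij}\Bigr),\qquad
\bar S^h_{ij}=\fl\bigl(A^h_{ij}(\bar A^h_{ij}-\delta_i^h)\bigr),\\
\bar Q_i^h=\fl\Bigl(\sum_j\frac{\bar S^h_{ij}K_j^h}{\sqrt m}\Bigr),\qquad
\bar K_j^h=\fl\Bigl(\sum_i\frac{\bar S^h_{ij}Q_i^h}{\sqrt m}\Bigr),\qquad
\bar V_j^h=\fl\Bigl(\sum_iA^h_{ij}\bar O_i^h\Bigr),\\
\bar x_i=\fl(\bar y_i+W_Q^\top\bar Q_i+W_K^\top\bar K_i+W_V^\top\bar V_i).
\end{gathered}
\label{eq:backward}
\end{equation}
For $p=\infty$ this is the chain rule. We call \eqref{eq:forward}--\eqref{eq:backward} the \emph{unfused kernel}. In the \emph{fused kernel}, an idealization of \cite{dao}, the arrays $S,A,\bar A,\bar S$ are not rounded, and $\delta_i^h=\fl\langle\bar O_i^h,O_i^h\rangle$.

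Let $x_{k,i}$ be token $i$ after $k$ layers, and put
\[
R_k=|x_{k,1}|,\qquad \Gamma_k=\max_i|\bar x_{k,i}|,\qquad
\lambda=\tfrac12\log\bigl[(1+\Delta t^2)(1+\tfrac12\Delta t^2)\bigr].
\]

\begin{assumption}[Data of unit size]
\label{ass:data}
The inputs are fixed, with $\frac12\le|x_{0,i}|\le2$ and $|x_{0,i}-x_{0,j}|\ge\frac12$ for $i\ne j$. The terminal costates are measurable functions of the output tokens, with $\frac12\le|\bar x_{D,i}|\le2$.
\end{assumption}

This assumption is in force throughout. We fix $\varepsilon\in(0,\lambda/4]$. From now on $c,C>0$ denote constants that depend only on $n,m,\Delta t,\varepsilon$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Forward pass: collapse to the last bits}

The first theorem shows that the state grows at the rate $\lambda$, and that the tokens approach each other until rounding stops them.

\begin{theorem}[Growth, collapse and ties]
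\label{thm:forward}
Let $C\le p\le\infty$. For either kernel, with probability at least $1-CDe^{-cH}$, the following hold for all $k<D$ and $i\ne j$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Growth:} $|\log(R_{k+1}/R_k)-\lambda|\le\varepsilon$ and $|x_{k,i}|\asymp R_k$.
\item \emph{Collapse:} $|x_{k,i}-x_{k,j}|\le C(e^{-ck}+u)R_k$.
\item \emph{No merging:} $|x_{k,i}-x_{k,j}|\ge c\,(e^{-\lambda k/4}+uR_k)$.
\item \emph{Ties:} if the kernel is unfused and $k\ge Cp$, then $S^h_{21}=S^h_{22}$ in at least $cH$ heads of layer $k$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:forward}. Part (iii) matters because a tie between two identical tokens would be harmless. It rests on a square-root effect. If a difference of $\omega\ll1$ units in the last place is spread over all coordinates, rounding turns it into a full unit on about an $\omega$ fraction of them. The root-mean-square difference rises from $\omega$ to about $\sqrt\omega$, and the next weight matrix spreads it out again.

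\subsection{Backward pass: the computed gradient and the overflow depth}

\begin{theorem}[Size of the computed gradient]
\label{thm:main}
Let $C\le p<\infty$. For either kernel, with probability at least $1-CDe^{-cH}$,
\begin{equation}
(\lambda-\varepsilon)D^2-CpD\ \le\ \log\Gamma_0\ \le\ (\lambda+\varepsilon)D^2+CD\log H .
\label{eq:main}
\end{equation}
For the unfused kernel, the lower bound remains true if any or all of the roundings in \eqref{eq:backward} are omitted, and if $\delta$ is replaced by any measurable function of $\bar O$ and the forward arrays.
\end{theorem}

The lower bound is proved in App.~\ref{app:lower} and the upper bound in App.~\ref{app:upper}. By the last sentence of the theorem, the blow-up cannot be prevented by more precision in the backward pass, or by choosing $\delta$ so that the rows of $\bar S$ sum to zero. It does disappear when both passes have linearly many bits.

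\begin{theorem}[Linearly many bits suffice]
\label{thm:bits}
Let $CD\le p\le\infty$. For either kernel, with probability at least $1-CDe^{-cH}-C/H$,
\begin{equation}
\log\Gamma_0\le C(D+\log^2H).
\label{eq:small}
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:upper}. The case $p=\infty$ supplies the exact baseline in \eqref{eq:headline}. Both theorems can be applied to the same weights. For $C\le p\le cD$ and $\log D\ll H\le e^{\sqrt D}$, the computed gradient therefore exceeds the true one by a factor of at least $e^{cD^2}$, with probability tending to one as $D\to\infty$.

Now take an infinite sequence of layers. Let $\Dov$ be the least $D$ for which some number stored by the two passes through the first $D$ layers exceeds $M$ in modulus. We let $p$ and $H$ depend on $M$, with
\begin{equation}
M\to\infty,\qquad H/\log\log M\to\infty,\qquad \log H=o\bigl(\sqrt{\log M}\bigr).
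\label{eq:regime}
\end{equation}

\begin{corollary}[Overflow depth]
\label{cor:depth}
Assume \eqref{eq:regime} and $C\le p\le\infty$. For either kernel, with probability tending to one,
\[
\Dov\asymp\min\bigl\{\log M,\ p+\sqrt{\log M}\bigr\}.
\]
If $p\to\infty$ and $p=o(\sqrt{\log M})$, then $\Dov/\sqrt{\log M/\lambda}\to1$ in probability.
\end{corollary}

The proof is in App.~\ref{app:depth}. The forward pass alone stays in range up to depth of order $\log M$. When $p\ll\log M$, the activations are still $M^{o(1)}$ at the depth where the gradient overflows.

\section{From the mechanism to repairs}
\label{sec:repair}

Both repairs in this section modify the unfused kernel.

\paragraph{Centered keys.}
The ties arise because the logits of a row share a large common part. Softmax ignores this part, but the part determines the spacing of the floats in which the logits are stored. To remove it, use
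\[
K_j=\fl\bigl(W_K\fl(x_j-x_1)\bigr),
\]
and replace $\bar K_1$ by $\fl(-\sum_{j\ge2}\bar K_j)$ in the backward pass. This respects the causal mask. In exact arithmetic it changes neither the output nor the gradient.

\begin{theorem}[Logarithmically many bits suffice after centering]
\label{thm:center}
With centered keys and $p\ge C\log(HD)$, the bound \eqref{eq:small} holds with probability at least $1-CDe^{-cH}-C/H$. Under \eqref{eq:regime}, if $p\ge C\log(H\log M)$, then $\Dov\asymp\log M$ with probability tending to one.
\end{theorem}

Two implementations of one function, in one number format, can thus overflow at depths of order $\sqrt{\log M}$ and $\log M$. In particular, no exponents defined from the block as a function can determine the overflow depth.

\paragraph{Query-key input normalization.}
The QK-input norm of \cite{gu} replaces $x_i$ by $\fl(x_i/|x_i|)$ in the definitions of $Q_i$ and $K_i$. In the backward pass, the term $W_Q^\top\bar Q_i+W_K^\top\bar K_i$ is multiplied by the Jacobian of $x\mapsto x/|x|$ at $x_i$. This block has $\sigma=1$, so its certified depth still has order $\sqrt{\log M}$. Its typical depth is much larger.

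\begin{theorem}[QK-input norm removes the quadratic exponent]
\label{thm:qk}
With QK-input norm and $p\ge C$, we have $\log\Gamma_0\le CD\log\log H+\log H$ with probability at least $1-CDe^{-cH}-1/H$. Under \eqref{eq:regime}, $\Dov\ge c\log M/\log\log H$ with probability tending to one.
\end{theorem}

Both theorems are proved in App.~\ref{app:upper}.

\section{Conclusion and Discussion}

The square-root law of \cite{gu} gives the overflow depth of a random unnormalized Transformer at low precision, including the leading constant once the actual growth rate is used. The large gradient is produced by rounding, and an algebraically equivalent implementation avoids it. A prediction of overflow therefore has to account for precision and implementation as well as architecture.

The results are asymptotic and concern initialization. The model has real weights, one rounding per tensor operation, no underflow and no rotary position embedding. The constants are not optimized and depend on the context length and head dimension, so we make no numerical prediction for a particular format. We also do not claim to explain the GPT-2 divergence in \cite{gu}, which occurred during training. Theorem~\ref{thm:center} suggests a test for such failures: recompute the gradient at a checkpoint with centered keys. Any change in the result is numerical error in one of the two computations.

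\begin{thebibliography}{99}
\small
\bibitem{bayati} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{budz} S.~Budzinskiy, W.~Fang, L.~Zeng and P.~Petersen. Numerical stability analysis of large language models. arXiv:2503.10251.
\bibitem{castin} V.~Castin, P.~Ablin and G.~Peyr\'e. How smooth is attention? \emph{ICML}, 2024.
\bibitem{chen} J.~Chen, D.~Dong, H.~Di et al. Broken symmetry in BF16 attention: Why FlashAttention gradients blow up late in training. arXiv:2609.34272.
\bibitem{dao} T.~Dao, D.~Y.~Fu, S.~Ermon, A.~Rudra and C.~R\'e. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. \emph{NeurIPS}, 2022.
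\bibitem{dexter} G.~Dexter, C.~Boutsikas, L.~Ma, I.~C.~F.~Ipsen and P.~Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2025.
\bibitem{dong} Y.~Dong, J.-B.~Cordonnier and A.~Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.
\bibitem{gray} R.~M.~Gray and T.~G.~Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{gu} H.~Gu, M.~Tyrrell, T.~Sahai and M.~A.~Katsoulakis. Certifying residual architectures from their primitives: Growth exponents and criticality. arXiv:2607.14576.
\bibitem{henry} A.~Henry, P.~R.~Dachapally, S.~Pawar and Y.~Chen. Query-key normalization for Transformers. \emph{Findings of EMNLP}, 2020.
\bibitem{higham} N.~J.~Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{karagodin} N.~Karagodin, Y.~Polyanskiy and P.~Rigollet. Clustering in causal attention masking. \emph{NeurIPS}, 2024.
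\bibitem{karner} C.~Karner, V.~Kazeev and P.~C.~Petersen. Limitations of neural network training due to numerical instability of backpropagation. arXiv:2210.00805.
\bibitem{kim} H.~Kim, G.~Papamakarios and A.~Mnih. The Lipschitz constant of self-attention. \emph{ICML}, 2021.
\bibitem{noci} L.~Noci et al. Signal propagation in Transformers: Theoretical perspectives and the role of rank collapse. \emph{NeurIPS}, 2022.
\bibitem{qiu} H.~Qiu and Q.~Yao. Why low-precision Transformer training fails: An analysis on Flash Attention. arXiv:2510.04212.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xie} S.~Xie, S.~Xie, Y.~Cao, D.~Ran, W.~Yang and T.~Xie. One QK channel, many sources: Tracing low-precision attention collapse. arXiv:2608.02091.
\bibitem{sage} J.~Zhang et al. SageAttention: Accurate 8-bit attention for plug-and-play inference acceleration. \emph{ICLR}, 2025.
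\end{thebibliography}

\appendix

\section{Forward pass: proofs}
\label{app:forward}

We expose the weight matrices in the order of their use. An estimate holds \emph{w.h.p.} if, given the matrices already exposed and the earlier estimates on them, it fails with probability at most $Ce^{-cH}$. Each layer needs a bounded number of estimates, so the total failure probability is at most $CDe^{-cH}$. The letter $\theta$ denotes a small constant chosen within each proof. The upper bound on $u$ is always imposed last. Within a layer we drop the index $k$, and $r$ is the power of two with $r\le R<2r$.

The following standard facts hold w.h.p.\ \cite[Chapters 2, 3 and 7]{vershynin}.
\begin{enumerate}[label=(F\arabic*)]
\item A weight matrix has operator norm at most $3$.
\item An average of at least $cH$ independent variables of subexponential norm at most $C$ is within $\theta$ of its mean. Among at least $cH$ independent events of probability at least $c$, at least half the expected number occur.
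\item For fixed $w\in\R^d$ and $a\ge0$, and $\gamma\sim N(0,I_d)$, the quantity $|w+a\gamma|$ is within a factor $1\pm\theta$ of $(|w|^2+a^2)^{1/2}$. This applies to $w+Wf$ with $a=|f|$.
\end{enumerate}
The map $\fl$ is odd and nondecreasing, and it commutes with multiplication by powers of two. It satisfies
\begin{equation}
|\fl(t)-t|\le u|t|,\qquad |\fl(t)-a|\le2|t-a|\quad\text{for every float }a.
\label{eq:fl}
\end{equation}
In $[1,2]$ the floats are the even multiples of $u$, and the \emph{midpoints} between them are the odd multiples. The proofs of parts (i)--(iii) below apply without change to both variants of Sec.~\ref{sec:repair}.

\subsection{Proof of Theorem~\ref{thm:forward}(i) and (ii)}

Put $\Phi(x)=\max_i2^{-i}|x_i-x_1|$. Assumption~\ref{ass:data} gives $\Phi\le2R$ at $k=0$. Suppose that this inequality holds at the input of a layer, so that $|x_i|\le CR$ for all $i$.

\emph{Step 1 (attention).} Let $a^h_{i\cdot}$ be the exact softmax of $S^h_{i\cdot}$, and put $\tilde O_i^h=\sum_ja^h_{ij}(W_Vx_j)^h$. Then $\tilde O_1=W_Vx_1$, and $|O_i-\tilde O_i|\le CuR$ by (F1). Replacing $W_Q$ by $-W_Q$ negates every $S^h_{ij}$. Hence, for $i\ge2$,
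\[
\E\,a^h_{ii}\le\E\,\bigl(1+e^{S^h_{i1}-S^h_{ii}}\bigr)^{-1}=\tfrac12 .
\]
By convexity,
\[
|\tilde O_i-\tilde O_1|^2\le\frac1d\sum_h\sum_{j\le i}a^h_{ij}\,\bigl\|(W_V(x_j-x_1))^h\bigr\|^2 .
\]
The heads are independent, and the $a^h_{ij}$ are independent of $W_V$. The right side has mean
\[
\sum_{j\le i}\E[a^h_{ij}]\,|x_j-x_1|^2\le4^i\Phi(x)^2\bigl(\tfrac14+\tfrac34\E\,a^h_{ii}\bigr)\le\tfrac58\,4^i\Phi(x)^2 .
\]
Apply (F2) to this sum, and then (F3) to $W_Vx_1$ and to the update with $W_O$. W.h.p.,
\[
\Phi(y)\le\Bigl(\sqrt{1+\tfrac58\Delta t^2}+C\theta\Bigr)\Phi(x)+CuR,\qquad
|y_1|=\Bigl(\sqrt{1+\Delta t^2}+O(\theta+u)\Bigr)R .
\]

\emph{Step 2 (MLP).} For real $a,b$ we have $(a^+-b^+)^2+((-a)^+-(-b)^+)^2\le(a-b)^2$. By symmetry and (F2), w.h.p.
\[
|(W_1y_i)^+-(W_1y_1)^+|^2\le(\tfrac12+\theta)|y_i-y_1|^2,\qquad |(W_1y_i)^+|^2=(\tfrac12+O(\theta))|y_i|^2 .
\]
Now (F3) gives
\[
\Phi(x')\le\Bigl(\sqrt{1+\tfrac12\Delta t^2}+C\theta\Bigr)\Phi(y)+CuR,\qquad
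|x_1'|=\Bigl(\sqrt{1+\tfrac12\Delta t^2}+O(\theta+u)\Bigr)|y_1| .
\]

\emph{Step 3 (iteration).} For small $\theta$ and $u$, the two steps give the growth rate in (i) and
\[
\Phi(x')/|x_1'|\le e^{-c}\,\Phi(x)/|x_1|+Cu .
\]
This preserves $\Phi\le2R$, and iterating it proves (ii). For $k\ge C$, the vectors $x_i$, $y_i$ and $O_i$ are within $R/4$ of $x_1$, $y_1$ and $W_Vx_1$, respectively, so they have size comparable to $R$. In the boundedly many earlier layers, (F3) gives $|y_i|\ge\frac12|x_i|-CuR$ and $|x_i'|\ge\frac12|y_i|-CuR$, which keeps all tokens of size at least $c$. This completes (i), and also shows that
\begin{equation}
|y_i|\asymp|Z_i^+|\asymp R\quad\text{for all }k,\qquad |O_i|\asymp R\quad\text{for }k\ge C .
\label{eq:sizes}
\end{equation}
\qed

\subsection{Rounding two nearby Gaussians}

Call a pair of floats \emph{resolved} if both lie in $[1,2]$ and their distance is between $2u$ and $Cu$. The constant is the one supplied by the relevant application of the next lemma.

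\begin{lemma}
\label{lem:round}
Let $(T,Y)$ be jointly Gaussian, possibly degenerate, with $|\E T|\le L$, $L^{-2}\le\operatorname{Var}T\le L^2$ and $\omega:=(\E Y^2)^{1/2}\le L$. If $0<u\le c$, then $(\fl(T),\fl(T+uY))$ is resolved with probability at least $c\,\omega$. Here the constants depend only on $L$.
\end{lemma}

\begin{proof}
Write $Y=\alpha+\beta T+\zeta$, with $\zeta$ centered and independent of $T$. The Gram matrix of $(1,T)$ has bounded entries and determinant at least $L^{-2}$, so $\omega^2\asymp\alpha^2+\beta^2+\operatorname{Var}\zeta$. On one of the intervals $[\frac54,\frac{11}8]$ and $[\frac{13}8,\frac74]$, which we call $I$, the function $\alpha+\beta t$ has constant sign and modulus at least $c(|\alpha|+|\beta|)$. Suppose that it is nonnegative; the other case is symmetric.

With probability at least $\frac1{10}$, the variable $\zeta$ lies between one and two times its standard deviation. Fix such a value. Then $c\omega\le Y\le C$ whenever $T\in I$. If in addition $T$ lies below a midpoint by less than $cu\omega$, then $T+uY$ lies above that midpoint, and the rounded pair is resolved. These values of $T$ form a set of measure at least $c\omega$, on which the density of $T$ is at least $c$.
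\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}(iii)}

Fix $i\ne j$. Each of the two residual updates adds $\Delta t\,WF_i$ to token $i$, where $F$ is $O$ or $Z^+$. By (F3), the distances $s$ and $s'$ between the two tokens before and after the update satisfy, w.h.p.,
\begin{equation}
s'\ge(1-\theta)\bigl(s^2+\Delta t^2|F_i-F_j|^2\bigr)^{1/2}-CuR .
\label{eq:dist}
\end{equation}

\emph{Step 1 (distant tokens).} Choose $\theta$ small and then $L_0$ large. By \eqref{eq:dist}, if $s\ge L_0uR$, then this update and the next each multiply the distance by at least $e^{-\lambda/8}$. This proves (iii) for $u=0$. For $u>0$ put
\[
\omega_k=\frac{|y_{k,i}-y_{k,j}|}{uR_k}.
\]
If $\omega_k\ge L_0$, then $\omega_{k+1}\ge e^{-2\lambda}\omega_k$ and $|x_{k+1,i}-x_{k+1,j}|\ge cuR_{k+1}$. Also $\omega_0\ge c/u$. So, for small $u$, the case $\omega_k<L_0$ can occur only in layers where all of \eqref{eq:sizes} applies.

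\emph{Step 2 (close tokens).} Suppose that $\kappa\le\omega_k<L_0$, for a constant $\kappa$ chosen below. Measure all vectors in units of the power of two $r$ of layer $k$. We apply Lemma~\ref{lem:round} three times. Each time, the rows of the new weight matrix make the coordinates independent, so (F2) applies.

First apply it to the coordinates of $(W_1y_i,W_1y_j)$. W.h.p.\ at least $c\omega_kd$ coordinates of $(Z_i,Z_j)$ are resolved. These are positive, so
\[
c\sqrt{\omega_k}\,u\le|Z_i^+-Z_j^+|\le Cu .
\]

Next, at least $d/2$ coordinates $l$ satisfy $|(y_i)_l|\le C$ and $|(y_i-y_j)_l|\le Cu$. For each of them, apply the lemma to the $l$th coordinates of $y_i+\Delta t\,W_2Z_i^+$ and $y_j+\Delta t\,W_2Z_j^+$. Its parameter $\omega$ lies between $c\sqrt{\omega_k}$ and $C$. W.h.p.\ at least $c\sqrt{\omega_k}\,d$ coordinates of $(x_i',x_j')$ are resolved.

Finally, consider the attention update of layer $k+1$. If $|O_i-O_j|\ge L_1u$ for a large constant $L_1$, then \eqref{eq:dist} gives $\omega_{k+1}\ge1$. Otherwise the lemma applies, with the randomness of $W_O$ and with $|\E Y|\ge2$, to each resolved coordinate of $(x_i',x_j')$. W.h.p.\ a fixed fraction of these coordinates are resolved after the update. In both cases,
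\begin{equation}
\omega_{k+1}\ge c_1\omega_k^{1/4},\qquad |x_{k+1,i}-x_{k+1,j}|\ge c_1\omega_k^{1/4}uR_{k+1}.
\label{eq:root}
\end{equation}

\emph{Step 3 (induction).} The constant $c_1$ does not depend on $\kappa$; only the failure probabilities do. Choose $\kappa\le e^{-2\lambda}L_0$ with $c_1\kappa^{1/4}\ge\kappa$. Step 1 and \eqref{eq:root} then give $\omega_k\ge\kappa$ and $|x_{k,i}-x_{k,j}|\ge cuR_k$ for all $k$.

Let $k_*$ be the first index with $\omega_{k_*}<L_0$, if there is one. Up to and including that layer, Step 1 keeps the distances at least $ce^{-\lambda k/4}$. In particular $uR_{k_*}\ge ce^{-\lambda k_*/4}$. Since $R_k$ increases, the bound $cuR_k$ implies the bound $ce^{-\lambda k/4}$ for $k>k_*$. \qed

\subsection{Proof of Theorem~\ref{thm:forward}(iv)}

We prove a stronger statement for later use. Call a pair $a,b\in\R^m$ \emph{split} if both singular values of the $m\times2$ matrix
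\[
\bigl[\,a/r,\ \ (b-a)/(ur)\,\bigr]
\]
lie in $[c,C]$. Call head $h$ \emph{tied} if $S^h_{21}=S^h_{22}$ and both $(K_1^h,K_2^h)$ and $(V_1^h,V_2^h)$ are split.

\begin{lemma}
\label{lem:ties}
For the unfused kernel with $p<\infty$, there is $k_0\le Cp$ such that each layer $k\ge k_0$ has at least $cH$ tied heads w.h.p.
\end{lemma}

\begin{proof}
Choose $k_0$ so that $e^{-ck_0}\le u$ in part (ii). Divide vectors by $r$ and logits by $r^2$, which commutes with rounding. Parts (i)--(iii) give $|x_1|\asymp|x_2|\asymp1$ and $|x_2-x_1|\asymp u$. The heads are independent, so it suffices to show that one head is tied with probability at least $c$.

\emph{Step 1 (split keys and values).} Put $a=K_1^h$ and $\xi=(K_2^h-K_1^h)/u$. By Lemma~\ref{lem:round}, with probability at least $c$ all $m$ coordinates of the two keys are resolved. On this event $a_l\in[1,2]$, and $\xi_l$ is a nonzero integer with $|\xi_l|\le C$.

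We have $a_l=\fl(T_l)$ for independent Gaussians $T_l$ of bounded density. If also $|a_2\xi_3-a_3\xi_2|\le\theta$, then $|T_2\nu_3-T_3\nu_2|\le\theta+Cu$ for one of boundedly many pairs of nonzero integers $(\nu_2,\nu_3)$. This has probability at most $C(\theta+u)$. Hence, with probability at least $c$, all coordinates are resolved and $|a_2\xi_3-a_3\xi_2|\ge c$. The keys are then split. Independently, the same holds for the values.

\emph{Step 2 (close logits).} Fix such keys. We have $Q_2^h=\fl(\zeta)$ with $\zeta\sim N(0,|x_2|^2I_m)$. Put
\[
(\alpha,\beta)=\frac1{\sqrt m}\sum_{l=2}^m\fl(\zeta_l)\,(a_l,\xi_l).
\]
By Step 1, this vector is within $Cu\|\zeta\|$ of a centered Gaussian vector whose covariance lies between $cI_2$ and $CI_2$. So, with probability at least $c$, we have $|\alpha-\frac32|\le\frac18$ and $|\beta|\le\frac18$.

\emph{Step 3 (equal logits).} Fix such $\zeta_2,\dots,\zeta_m$, and let $\zeta_1\in[0,\theta]$ with $\theta$ small. Before rounding, both logits are within $u(\frac18+C\theta)\le u/4$ of
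\[
\ell(\zeta_1)=\alpha+\zeta_1a_1/\sqrt m .
\]
This affine function sweeps a subinterval of $[\frac54,\frac74]$ of length at least $\theta/\sqrt m$. For small $u$, it is within $u/2$ of a float on at least a third of $[0,\theta]$. There both logits round to that float. The density of $\zeta_1$ is at least $c$ on $[0,\theta]$, which finishes the proof.
\end{proof}

\section{Backward pass: the lower bound}
\label{app:lower}

\subsection{Randomness left after the forward pass}

The backward pass reuses the weights, so we first isolate the part of them that the forward pass has not seen. For each weight matrix take two independent copies $W^\circ$ and $\tilde W$, and run the forward pass with the matrices $W^\circ$. Let $\Pi$ be the orthogonal projection onto the span of the $n$ vectors to which $W^\circ$ is applied, and set
\[
W=W^\circ\Pi+\tilde W(I-\Pi).
\]
Given all earlier pairs of copies, $\Pi$ is fixed and $W$ has independent $N(0,1/d)$ entries. Thus the matrices $W$ have the required joint law, and they produce the same forward pass.

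Condition on all the $W^\circ$, on the event that the forward estimates hold. This fixes the terminal costates. Now expose the $\tilde W$ in the order in which \eqref{eq:backward} uses them. If $g$ is determined before $\tilde W$ is exposed, then
\begin{equation}
W^\top g=\Pi W^{\circ\top}g+|g|\,(I-\Pi)\gamma,\qquad \gamma\sim N(0,I_d),\qquad |\Pi W^{\circ\top}g|\le3|g| .
\label{eq:fresh}
\end{equation}

\begin{lemma}[No cancellation]
\label{lem:nocancel}
In each layer and for each $i$, w.h.p.\ $|\bar y_i|\ge c|\bar x_i'|$ and $|\bar x_i|\ge c(|\bar y_i|+|\bar Q_i|)$.
\end{lemma}

\begin{proof}
Put $\Sigma^2=|\bar Q_i|^2+|\bar K_i|^2+|\bar V_i|^2$. These three costates are determined before $\tilde W_Q,\tilde W_K,\tilde W_V$ are exposed, and the three matrices share one projection $\Pi$. By \eqref{eq:fresh},
\[
\bar x_i=\fl\bigl(w+\Sigma(I-\Pi)\gamma\bigr),
\]
where $w$ is already determined and $|w-\bar y_i|\le6\Sigma$. Since $\Pi$ has rank at most $n$, w.h.p.\ $|\Pi\gamma|\le\theta$. Then (F3) gives $|\bar x_i|\ge\frac12(|w|+\Sigma)\ge\frac1{14}(|\bar y_i|+\Sigma)$. The same argument with $W_1$ and $\Sigma=|\bar Z_i|$ gives the bound on $\bar y_i$.
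\end{proof}

\begin{lemma}[Comparison with independent heads]
\label{lem:heads}
Let $g\ne0$ and a set of at least $cH$ heads be determined before $\tilde W_O$ is exposed, and put $z=W_O^\top g/|g|$. There is a subset of at least $c'H$ of these heads on which the joint density of the blocks $z^h$ is at most $\sqrt2$ times that of independent $N(b^h,I_m)$ vectors, with $\|b^h\|\le C$.
\end{lemma}

\begin{proof}
We may assume that $H$ is large, since otherwise the probability bounds of the theorems are vacuous. By \eqref{eq:fresh}, $z=b+(I-\Pi)\gamma$ with $\|b\|^2\le9d$. So $\|b^h\|\le C$ in at least half of the given heads, say in $N$ of them. The traces of the diagonal blocks of $\Pi$ sum to at most $n$. Keep the $\lfloor N/(2n)\rfloor$ of these heads with the smallest traces, and let $P$ be the principal submatrix of $\Pi$ on their coordinates. Then $P\succeq0$ and $\operatorname{tr}P\le\frac12$. On these coordinates $z$ has covariance $I-P$. The claim follows from $\det(I-P)\ge\frac12$ and $(I-P)^{-1}\succeq I$.
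\end{proof}

Consequently, suppose that each selected head has an event, depending on $z^h$, of probability at least $c$ under $N(b^h,I_m)$. By (F2), at least $cH$ of these events occur w.h.p.

\subsection{The gain of one layer}

\begin{lemma}[Unfused kernel]
\label{lem:unfused}
In each layer $k\ge k_0$, w.h.p.\ $|\bar Q_2|\ge cu^2R^2|\bar y_2|$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:heads} to $g=\bar y_2$ and the tied heads, and put $G=\Delta t\,|g|$. Fix a selected head and drop its superscript. Its values are split, so there is $e\in\R^m$ with
\[
\|e\|\le C,\qquad \langle e,V_1\rangle=0,\qquad \langle e,V_2-V_1\rangle=ur .
\]
For a small constant $\theta$, the event $\|z-e\|\le\theta$ has probability at least $c$ under $N(b,I_m)$. It therefore occurs in at least $cH$ heads w.h.p.

In such a head, $\bar O_2=G(e+f)$ with $\|f\|\le2\theta$. Recall that $\|V_j\|\le Cr$ and $\|V_2-V_1\|\le Cur$. Hence, for $j=1,2$,
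\[
|\langle\bar O_2,V_j\rangle|\le(C\theta+u)Gr,\qquad \langle\bar O_2,V_2-V_1\rangle\ge(1-C\theta)Gur .
\]
Rounding changes each of the two inner products by at most $(C\theta+u)Gur$, so $\bar A_{22}-\bar A_{21}\ge\frac12Gur$. The logits tie, so $A_{21}=A_{22}=\frac12$. Whatever the value of $\delta_2$, it follows that
\[
\max\bigl(|\bar S_{21}|,|\bar S_{22}|\bigr)\ge\tfrac1{10}Gur .
\]
The keys are split, and therefore
\begin{align*}
\|\bar S_{21}K_1+\bar S_{22}K_2\|
&=\|(\bar S_{21}+\bar S_{22})K_1+\bar S_{22}(K_2-K_1)\|\\
&\ge cr\bigl(|\bar S_{21}+\bar S_{22}|+u|\bar S_{22}|\bigr)\ \ge\ cur\max\bigl(|\bar S_{21}|,|\bar S_{22}|\bigr).
\end{align*}
Thus $\|\bar Q_2^h\|\ge cGu^2r^2$ in at least $cH$ heads, which proves the lemma.
\end{proof}

The proofs of Lemmas~\ref{lem:nocancel} and~\ref{lem:unfused} use only that each backward rounding has relative error at most $u$, and that $\delta$ is determined before $\tilde W_Q,\tilde W_K,\tilde W_V$ are exposed. They therefore cover the modifications allowed in Theorem~\ref{thm:main}.

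\begin{lemma}[Fused kernel]
\label{lem:fused}
In each layer, w.h.p.\ $|\bar Q_1|\ge cuR^2|\bar y_1|$.
\end{lemma}

\begin{proof}
The first row has $A^h_{11}=1$ and $O_1^h=V_1^h$. Hence $\bar S^h_{11}=t-\fl(t)$, where $t=\langle\bar O_1^h,V_1^h\rangle$. By (F2), w.h.p.\ there are $cH$ heads in which all coordinates of $K_1^h$ and $V_1^h$ lie in $[r,2r]$. Include this among the forward estimates, and apply Lemma~\ref{lem:heads} to these heads and $g=\bar y_1$.

After division by powers of two, we may take $r=1$ and $\Delta t\,|g|\in[1,2)$. Write $v=V_1^h$. Under the comparison law, $\bar O_1^h=\fl(\zeta)$, where $\zeta$ has independent Gaussian coordinates with bounded means and standard deviation in $[1,2)$. With probability at least $c$, the sum $\alpha=\sum_{l\ge2}\fl(\zeta_l)v_l$ is within $\frac18$ of $\frac32$. For $\zeta_1\in[0,\frac1{16}]$, the number $t$ is then within $u/8$ of $\alpha+\zeta_1v_1$. This affine function is within $u/2$ of a midpoint on at least a third of $[0,\frac1{16}]$, and there $|t-\fl(t)|\ge u/4$.

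So w.h.p.\ $|\bar S^h_{11}|\ge cur|g|$ in at least $cH$ heads, in the original units. The lemma follows from $\bar Q_1^h=\fl(\bar S^h_{11}K_1^h/\sqrt m)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Take $i=2$ for the unfused kernel. For the fused kernel take $i=1$ and $k_0=0$. Lemmas~\ref{lem:nocancel}, \ref{lem:unfused} and~\ref{lem:fused} give
\[
|\bar x_{k,i}|\ge c\,|\bar x_{k+1,i}|\quad\text{for all }k,\qquad
|\bar x_{k,i}|\ge cu^2R_k^2\,|\bar x_{k+1,i}|\quad\text{for }k\ge k_0 .
\]
Since $R_k\ge\frac12e^{(\lambda-\varepsilon)k}$ and $k_0\le Cp$,
\[
\log\Gamma_0\ge-CD+\sum_{k_0\le k<D}\bigl(2(\lambda-\varepsilon)k-2p\log2\bigr)\ge(\lambda-\varepsilon)D^2-CpD .
\]
\qed

\section{Upper bounds and overflow depths}
\label{app:upper}

\subsection{A layerwise bound}

Let $\Lambda_k\ge0$ be the smallest gap between the two largest entries of a row $S^h_{i\cdot}$ in layer $k$, over all heads and all $i\ge2$. Put
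\[
B_k=\max_{h,i,j}\|V_i^h\|\bigl(\|Q_j^h\|+\|K_j^h\|\bigr).
\]
We work on the event that (F1) and Theorem~\ref{thm:forward}(i)--(iii) hold, so that $B_k\le CHR_k^2$.

\begin{lemma}
\label{lem:layer}
For the unfused kernel, with or without centered keys,
\[
\Gamma_k\le C\bigl(1+B_ke^{-\Lambda_k}\bigr)\Gamma_{k+1}.
\]
For the fused kernel the same holds with $e^{-\Lambda_k}+u$ in place of $e^{-\Lambda_k}$. With QK-input norm, $\Gamma_k\le C(1+B_k/\max_i|x_{k,i}|)\Gamma_{k+1}$.
\end{lemma}

\begin{proof}
By (F1), the costates $\bar Z_i,\bar y_i,\bar O_i,\bar V_i$ have size at most $C\Gamma_{k+1}$. Fix a head and a row $i$, and let $j_*$ index its largest logit. Then $A_{ij}\le2e^{-\Lambda_k}$ for $j\ne j_*$. Since $1$ is a float, \eqref{eq:fl} gives $|A_{ij_*}-1|\le2ne^{-\Lambda_k}$. Since $\bar A_{ij_*}$ is a float, \eqref{eq:fl} also gives $|\delta_i-\bar A_{ij_*}|\le Ce^{-\Lambda_k}\max_j|\bar A_{ij}|$. Therefore
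\[
|\bar S^h_{ij}|\le Ce^{-\Lambda_k}\|\bar O_i^h\|\max_l\|V_l^h\|\qquad\text{for all }j\le i .
\]
Squaring and summing over heads yields $|\bar Q_i|+|\bar K_i|\le CB_ke^{-\Lambda_k}\Gamma_{k+1}$, which proves the first claim.

In the fused kernel, $\delta_i$ is within $Cu\|\bar O_i^h\|\max_l\|V_l^h\|$ of $\sum_jA_{ij}\bar A_{ij}$, which adds the term $u$. With QK-input norm, the query and key terms are multiplied by a Jacobian of operator norm $1/|x_i|$, and all tokens have comparable size.
\end{proof}

Multiplying the bounds $\Gamma_k\le CHR_k^2\,\Gamma_{k+1}$ and using $R_k\le2e^{(\lambda+\varepsilon)k}$ proves the upper bound in Theorem~\ref{thm:main}.

\subsection{The gradient bounds in Theorems~\ref{thm:bits}, \ref{thm:center} and~\ref{thm:qk}}

\emph{Step 1 (small gaps).} Condition on the input of layer $k$. Put $s_k=\min_{j\ne l}|x_j-x_l|$. Put $\rho_k=\max_j|x_j|$ for ordinary keys and $\rho_k=\max_j|x_j-x_1|$ for centered keys. When $W_Q$ and $W_K$ satisfy (F1),
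\[
S^h_{ij}-S^h_{il}=|x_i|\,|x_j-x_l|\,\chi+O(uHR_k\rho_k).
\]
Here $\chi$ is distributed as $\langle\gamma,\gamma'\rangle/\sqrt m$, for independent standard Gaussian vectors in $\R^m$. Its density is bounded, because $\E\|\gamma\|^{-1}<\infty$. Let $\tau_k=\log H+3\lambda k$. By a union bound over heads and indices, the probability that (F1) holds and $\Lambda_k<\tau_k$ is at most
\begin{equation}
\frac{CH\tau_k}{R_ks_k}+\frac{CH^2u\rho_k}{s_k}.
\label{eq:gap}
\end{equation}
Theorem~\ref{thm:forward} gives $R_ks_k\ge ce^{\lambda k/2}$. With $k_1=\lceil(1+8/\lambda)\log H\rceil$, the first terms of \eqref{eq:gap} for $k\ge k_1$ sum to at most $C/H$. We show that the second terms for $k_1\le k<D$ do too.

\emph{Step 2 (linearly many bits).} We have $\rho_k/s_k\le Ce^{2\lambda k}$, and the sum is empty unless $H\le e^D$. It is therefore at most $Cu\,e^{(3+2\lambda)D}/H$, which is at most $C/H$ when $p\ge CD$. In this range of $k$ we also have $uB_k\le C$, which handles the extra term of the fused kernel.

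\emph{Step 3 (centered keys).} Parts (i)--(iii) of Theorem~\ref{thm:forward} give
\[
\frac{u\rho_k}{s_k}\le Cu\,\frac{e^{-ck}+u}{e^{-2\lambda k}+u}.
\]
If $e^{-2\lambda k}\ge\sqrt u$, this is at most $C\sqrt u$. Otherwise it is at most $C(e^{-ck}+u)\le C(u^{c/(4\lambda)}+u)$. So the sum is at most $CH^2Du^{c'}$ for a constant $c'>0$. This is at most $C/H$ when $p\ge C\log(HD)$.

\emph{Step 4 (the product).} In both settings, outside an event of probability $CDe^{-cH}+C/H$, we have $\Lambda_k\ge\tau_k$ for $k_1\le k<D$. Then $B_ke^{-\Lambda_k}\le C$, and these layers contribute at most $CD$ to $\log\Gamma_0$ by Lemma~\ref{lem:layer}. The earlier layers contribute at most $Ck_1(k_1+\log H)\le C\log^2H$. This proves \eqref{eq:small} in Theorems~\ref{thm:bits} and~\ref{thm:center}.

\emph{Step 5 (QK-input norm).} Put $U_k=B_k/\max_i|x_{k,i}|$. Given the earlier layers, $U_k$ is bounded by a maximum of $CH$ variables of subexponential norm at most $C$. Its conditional mean is thus at most $C\log H$, and
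\[
\E\prod_{k<D}(1+U_k)\le(C\log H)^D .
\]
By Markov's inequality, the product is at most $H(C\log H)^D$ with probability at least $1-1/H$. Lemma~\ref{lem:layer} gives the gradient bound in Theorem~\ref{thm:qk}. \qed

\subsection{Overflow depths}
\label{app:depth}

Only depths $D\le C\log M$ are used here, so all failure probabilities tend to zero under \eqref{eq:regime}.

\emph{Upper bounds on $\Dov$.} A vector with $|x|>M$ has an entry of modulus greater than $M$. Theorem~\ref{thm:forward}(i) therefore gives $\Dov\le C\log M$ in every variant. For the two unmodified kernels, the lower bound in \eqref{eq:main} exceeds $\log M$ at a depth $D\le C(p+\sqrt{\log M})$. If $p=o(\sqrt{\log M})$, it does so at a depth $(1+o(1))\sqrt{\log M/(\lambda-\varepsilon)}$.

\emph{Lower bounds on $\Dov$.} Every number stored in layer $k$ is at most $CH^2R_k^2(1+\Gamma_{k+1})$ in modulus. The factors in Lemma~\ref{lem:layer} are at least $1$ and depend only on the forward pass. Hence each of our upper bounds on $\log\Gamma_0$ at depth $D$, increased by $C(D+\log H)$, bounds the logarithm of every stored number at all depths up to $D$ simultaneously.

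Theorem~\ref{thm:main} now gives $\Dov\ge(1-o(1))\sqrt{\log M/(\lambda+\varepsilon)}$, and Theorem~\ref{thm:bits} gives $\Dov\ge c\min\{p,\log M\}$. The larger of these two bounds is comparable to $\min\{\log M,\,p+\sqrt{\log M}\}$. If $p\to\infty$, then $\varepsilon$ may be taken arbitrarily small. This proves Corollary~\ref{cor:depth}. In the same way, the gradient bounds of Theorems~\ref{thm:center} and~\ref{thm:qk} give $\Dov\ge c\log M$ and $\Dov\ge c\log M/\log\log H$, respectively. \qed

\end{document}
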